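# One Optimal Policy Transfers, Two Do Not: Statistical Limits of World Policies in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong reinforcement learning (RL) agent meets $K$ tasks and spends $n$ episodes in each. Zhang et al. (2025) proposed to carry knowledge between tasks in a distribution over policies, the *world policy*, and asked whether shared policy structure provably gives fast adaptation. We show that for linear MDPs of dimension $d$ and horizon $H$, the answer changes between one policy and two. If one policy in a class $\Pi$ is optimal in all tasks, a PAC-Bayes learner has per-task regret $O(dH^3+n\sqrt{\log|\Pi|/K})$, however the dynamics change. If each task is solved by one of two policies and $K$ is polynomial in $d$, every learner has worst-case per-task regret at least $d^{-o(1)}\min\{n,\sqrt{dn}\}$. This matches the cost of learning those tasks from scratch, although knowing the two policies would give $O(\sqrt n)$. The bound is information-theoretic, and holds with i.i.d. tasks, known dynamics and unlimited memory. We also prove that competing with the best pair of policies at a dimension-free rate requires $\exp(d^{\Omega(1)})$ tasks.

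## 1 INTRODUCTION

Solving an RL task from scratch takes a number of episodes that grows with the dimension of the problem. Lifelong RL tries to pay this cost once. One way is to retain policies. An agent that holds $M$ policies, one of them optimal for the current task, can treat them as bandit arms. Its regret over $n$ episodes is then $O(\sqrt{Mn})$ in any dimension.

Zhang et al. (2025) retain policies through a world policy, which their EPIC algorithm samples from and updates as tasks arrive. They ask whether the structure common to past policies can be extracted so that new tasks are learned quickly, and how many samples this takes. Their guarantees concern the mean return of a sampled policy. This quantity is linear in the world policy, so for i.i.d. tasks a single policy maximizes it. A distribution becomes useful when different tasks need different policies, and that case raises two questions:

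1. If a few policies solve all tasks, are polynomially many tasks enough to learn to adapt at a dimension-free rate?
2. If not, how many tasks are needed, and what further information would help?

The first question has a negative answer already for two policies. Evaluating one policy across tasks means averaging its values, and estimation noise averages out. Evaluating a pair means averaging a maximum of two values. A short task can measure only a limited number of policies accurately, and for the others it reveals only low-order moments. We construct tasks in which those moments carry no information about the second policy.

**Our Contributions.**

- **Two policies do not transfer** (Theorem 2, the main result). With polynomially many tasks, no learner improves on learning from scratch by more than a factor $d^{o(1)}$ in the worst case, even if one of two fixed policies is optimal in every task.
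- **One policy does** (Theorem 1). We prove a PAC-Bayes regret bound for arbitrary sequences of linear MDPs. As $K$ grows, the per-task bound tends to $2dH^3$, independently of $n$.
- **Exponentially many tasks can be necessary** (Theorem 3). This holds for competing with the best pair, and also when polylogarithmically many policies solve all tasks.
- **One number per task removes the obstacle** (Proposition 4). With known dynamics and revealed optimal values, any constant number of policies transfers after polynomially many tasks.

The table shows the separation on the transition structure of Theorem 2, with $n=d^2$ and $K=d^a$ for any fixed $a\ge3$.

| What the agent knows | Worst-case per-task regret |
|---|---|
| Two given policies solve all tasks | $O(d)$ |
| Some single policy solves all tasks | $O(d)$ |
| Some pair of policies solves all tasks | $\ge d^{3/2-o(1)}$ |
| Nothing (each task learned from scratch) | $\tilde O(d^{3/2})$ |

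## 2 RELATED WORKS

**Lifelong Reinforcement Learning:** The closest positive result is that of Azizi et al. (2022). For $A$-armed bandits they compete with the best $M$ arms at per-task regret $\tilde O(M^{3/2}\sqrt n+n(M^4A/K)^{1/3})$. Within one task, linear structure lets one replace $A$ by $d\log A$. Theorem 2 shows that across tasks, $A$ cannot be replaced by any polynomial in $d$ and $\log A$.

Ge et al. (2025) learn policy committees from observed task parameters, and their hardness result is computational. Other guarantees assume that the tasks themselves are simple, for example finitely many MDPs (Brunskill and Li, 2013) or parameters in a common subspace (Duong et al., 2026). Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adapting to unknown source quality in multitask classification with one shared optimal classifier. We know of no earlier statistical lower bound that separates one optimal policy from two.

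**PAC-Bayes Theory and Changing Dynamics:** Theorem 1 has the form of a PAC-Bayes bound (McAllester, 1999). As in EPIC, the data come from policies sampled from the world policy. When dynamics change in every episode, competing with one fixed policy has a cost exponential in $H$ (Liu et al., 2022). Dynamic regret methods (Wei and Luo, 2021) pay order $\sqrt n$ in each task. We take from Liu et al. the idea of running multiplicative weights on optimistic policy values. We combine it with the truncation of Catoni (2012) and a leave-one-out argument like that of Forster and Warmuth (2002).

**Limited Independence:** Our lower bounds use distributions that are uniform on every small set of coordinates but put large mass on a rare event. Benjamini et al. (2012) study these systematically, and Lemma 7 follows their methods. Hiding a direction by matching moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017). Here the restriction to low moments comes from the shortness of the tasks, so it applies to all algorithms.

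## 3 PRELIMINARIES

### 3.1 Reinforcement Learning

A task is an episodic MDP with finite state and action sets, horizon $H$ and initial state $s_1$. Rewards are nonnegative and sum to at most $1$ along any trajectory, from any step and state. We write $V_h^\pi$ for value functions, $J(\pi)=V_1^\pi(s_1)$ and $J^*=\max_\pi J(\pi)$.

All tasks are *linear MDPs* (Jin et al., 2020) with known features $\phi_h(s,a)\in\mathbb R^d$. We use this only in the following form. For each task, step $h$ and function $f$ on states, there is a vector $\theta_f$ such that, for all $s,a$,

$$\mathbb E[r_h+f(s_{h+1})\mid s_h=s,a_h=a]=\langle\phi_h(s,a),\theta_f\rangle.\tag{1}$$

### 3.2 Lifelong Reinforcement Learning

The $K$ tasks are fixed in advance or drawn independently of the learner. In episode $j\le n$ of task $k$, the learner plays a policy $\pi_{k,j}$ and sees the trajectory and its rewards. For a known finite class $\Pi$ of deterministic Markov policies, the per-task regret against $M$ policies is

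$$\mathrm{Reg}_M=\max_{\mathcal C\subseteq\Pi,\ |\mathcal C|\le M}\ \frac1K\,\mathbb E\sum_{k=1}^K\sum_{j=1}^n\Big(\max_{\pi\in\mathcal C}J_k(\pi)-J_k(\pi_{k,j})\Big).$$

Tasks are *$M$-solvable* if one such set $\mathcal C$ contains an optimal policy of every task. Then $\mathrm{Reg}_M$ is the usual regret against each task's optimum.

Our algorithms see the tasks in order and never return to one. Our lower bounds also cover learners that keep all $K$ tasks in memory and interleave their episodes. In the lower bounds, $\Pi$ represents all deterministic policies.

### 3.3 PAC-Bayes Theory

For distributions $P,Q$ on $\Pi$ and any function $f$, the Donsker–Varadhan inequality states that

$$\log\mathbb E_{\pi\sim P}\,e^{f(\pi)}\ \ge\ \mathbb E_{\pi\sim Q}f(\pi)-\mathrm{KL}(Q\|P).\tag{2}$$

## 4 METHODS

### 4.1 A PAC-Bayes Algorithm for One Policy

Algorithm 1 evaluates every policy from the same episodes. Its estimates have constant variance, which averages out across tasks. They use no confidence bonus, and their average bias is of order $1/n$.

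> **Algorithm 1.** Input: a prior $P_1$ on $\Pi$ and a rate $\eta>0$. Put $m=\lfloor n/H\rfloor$. For each task $k$:
>
> 1. Play $n$ episodes, each with an independent policy drawn from $P_k$. Form $H$ disjoint batches of $m$ episodes.
> 2. From batch $h$ keep the step-$h$ transitions $(s_i,a_i,r_i,s_i')_{i\le m}$. Put $\phi_i=\phi_h(s_i,a_i)$ and $\Lambda_h=\sum_i\phi_i\phi_i^\top$. Call $\phi$ *covered* if $\phi\in\mathrm{range}(\Lambda_h)$ and $\phi^\top\Lambda_h^+\phi\le1/H$.
> 3. For each $\pi\in\Pi$ set $\hat V^\pi_{H+1}=0$. For $h=H,\dots,1$ and $\phi=\phi_h(s,\pi_h(s))$, set
> $$\hat V_h^\pi(s)=\begin{cases}\sum_i(\phi^\top\Lambda_h^+\phi_i)\big(r_i+\hat V^\pi_{h+1}(s_i')\big)&\text{if }\phi\text{ is covered},\\ 1&\text{otherwise.}\end{cases}$$
> 4. With $X_k(\pi)=\hat V_1^\pi(s_1)$, set $P_{k+1}\propto P_k\cdot(1+\eta X_k+\eta^2X_k^2/2)$. Discard the data.

**Theorem 1 (One Policy Transfers).** *For any sequence of linear MDPs and any distribution $Q$ on $\Pi$, Algorithm 1 satisfies*

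$$\frac nK\,\mathbb E\sum_{k=1}^K\big(\mathbb E_{Q}J_k-\mathbb E_{P_k}J_k\big)\le 2dH^3+n\Big(\frac{\mathrm{KL}(Q\|P_1)}{\eta K}+23\eta\Big).$$

*With a uniform prior and the best $\eta$, this gives $\mathrm{Reg}_1\le2dH^3+10n\sqrt{\log|\Pi|/K}$.*

Appendix A.1 has the proof.

### 4.2 A Lower Bound for Two Policies

A *two-step family* is a set of tasks with $H=2$ and a common, known transition kernel. The first action leads to one of at most $d$ states. The only reward is paid there, and its law depends on the state and the task. A policy is thus a choice of first action. These are linear MDPs of dimension $d$: take $\phi_1$ to be the next-state distribution and $\phi_2$ the indicator of the state.

**Theorem 2 (Two Policies Do Not Transfer).** *There is an absolute constant $C$ with the following property. Let $K,d\ge2$ and $n\ge1$. Put $L=\log_2(Kd)$ and $\Gamma=\exp(C\sqrt{L\log L})$, and assume $d\ge\Gamma$. There is a two-step family with at most $(Kd)^4+1$ actions such that, for every learner, i.i.d. tasks from some 2-solvable distribution on the family give*

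$$\mathrm{Reg}_2\ \ge\ \frac{\min\{n,\sqrt{dn}\}}{\Gamma}.$$

Appendices A.2–A.4 have the proof. In outline, a task assigns a hidden sign to each state, and each action averages the signs of a few states. A known safe action is optimal unless the signs under one secret action are all positive. That happens in at least a $1/\Gamma$ fraction of tasks, yet every small subset of those signs is exactly uniform. The learner can resolve only a small share of all signs in a task, so it almost never resolves enough of the right ones.

**Remarks.** (1) We have $\Gamma=d^{o(1)}$ whenever $\log K=o(\log^2d/\log\log d)$. This includes every polynomial $K$.

(2) Learning each task separately costs $O(\sqrt{dn\log(Kdn)})$ on this family (Fact B.4). So for $K$ and $n\ge d$ polynomial in $d$, the minimax per-task regret is $d^{\pm o(1)}\sqrt{dn}$.

(3) The family has more actions than there are tasks. A large action set is necessary, because the algorithm of Azizi et al. (2022) attains $\tilde O(\sqrt n)$ once $K\ge An^{3/2}$.

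### 4.3 An Exponential Lower Bound

**Theorem 3 (Task Complexity).** *For each $\gamma\in(0,1/4)$ there are $c,C>0$ such that the following holds for $d\ge C$, $d\le K\le\exp(d^c)$ and $n\ge1$. Put $R=d^{-\gamma}\min\{n,d^{1/4}\sqrt n\}$. For each statement below there is a two-step family with at most $K^6$ actions on which it holds for every learner, with i.i.d. tasks.*

*(a) Some task distribution gives $\mathrm{Reg}_2\ge R$.*

*(b) Some $M$-solvable task distribution with $M\le(\log K)^C$ gives $\mathrm{Reg}_M\ge R$. All of its tasks have the same known optimal value.*

Appendix A.5 has the proof. In these families $\log|\Pi|=O(d^c)$. By Theorem 1, polynomially many tasks suffice to compete with the best single policy. Competing with the best pair at a dimension-free rate takes exponentially many.

### 4.4 Revealing the Optimal Value

**Proposition 4.** *Suppose the tasks are $M$-solvable, $n\ge M$, and the learner is told each task's transitions and optimal value. Then some learner attains*

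$$\mathrm{Reg}_M\le O(\sqrt{Mn})+n(1+dH)\Big(\frac{2M\log|\Pi|}{K}\Big)^{1/(2M)}.$$

Appendix A.6 has the proof. The obstacle in Theorem 2 is therefore that the agent cannot tell whether the policy it holds is already optimal. By Theorem 3(b), the number of tasks required here cannot be made polynomial in $M$.

## 5 CONCLUSION AND FUTURE WORKS

A world policy can provably find the best single policy across tasks with arbitrary dynamics. Once two policies are needed, a world policy that adapts quickly still exists, but polynomially many tasks may give almost no advantage over starting afresh. More memory or computation does not help. Guarantees for fast adaptation need a further resource, such as few actions, shared structure in the tasks themselves, or known optimal values.

Several questions remain open. For 2-solvable tasks our bound on $K$ is superpolynomial, and we do not know whether it can be made exponential. We do not know whether the exponent $1/4$ in Theorem 3 is tight. The lower bounds leave open tabular MDPs with far more tasks than state-action pairs. Finally, our algorithms enumerate $\Pi$, and we make no claim of computational efficiency.

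# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Theorem 1

**Lemma 5 (Bias and Variance).** *Condition on the tasks and on $P_k$. For every $\pi$ we have $\mathbb EX_k(\pi)\ge J_k(\pi)$ and $\mathbb EX_k(\pi)^2\le23$. Moreover,*

$$\mathbb E_{\pi\sim P_k}\big[\mathbb EX_k(\pi)-J_k(\pi)\big]\le 2dH^3/n.$$

*Proof.* Fix $\pi$ and let $D_h=\hat V_h^\pi-V_h^\pi$. The function $D_{h+1}$ depends only on batches $h+1,\dots,H$, so it is independent of batch $h$. Fix $s$ and $a=\pi_h(s)$. Condition on the later batches and on the pairs $(s_i,a_i)$ of batch $h$. The outcomes $(r_i,s_i')$ are then independent.

If $\phi=\phi_h(s,a)$ is not covered, then $D_h(s)\in[0,1]$. If it is covered, the weights $\alpha_i=\phi^\top\Lambda_h^+\phi_i$ satisfy $\sum_i\alpha_i\phi_i=\phi$ and $\sum_i\alpha_i^2\le1/H$. By (1), the conditional mean of $D_h(s)$ is $\mathbb E_{s'\mid s,a}D_{h+1}(s')$. Since $r_i+V_{h+1}^\pi(s_i')\in[0,1]$, its conditional variance is at most

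$$\sum_i\alpha_i^2\big(2+2\,\mathbb E_{s'\mid s_i,a_i}D_{h+1}(s')^2\big).$$

*Second moment.* Let $B_h=\max\{1,\max_s\mathbb ED_h(s)^2\}$. Averaging over the later batches and using Jensen's inequality gives $1+B_h\le(1+2/H)(1+B_{h+1})$. Hence $B_1\le2e^2-1<14$, and $\mathbb EX_k(\pi)^2\le(1+\sqrt{14})^2<23$.

*Bias.* Let $u_h(s,a)$ be the probability that $\phi_h(s,a)$ is not covered. Backward induction gives

$$0\le\mathbb ED_h(s)\le u_h(s,a)+\mathbb E_{s'\mid s,a}\,\mathbb ED_{h+1}(s').$$

So the bias of $X_k(\pi)$ lies between $0$ and $\sum_h\mathbb E_\pi u_h(s_h,a_h)$.

When $\pi\sim P_k$, the step-$h$ feature $\phi$ and the features $\phi_1,\dots,\phi_m$ are i.i.d. Their leverage scores with respect to $\Lambda_h+\phi\phi^\top$ sum to at most $d$, so the score $\phi^\top(\Lambda_h+\phi\phi^\top)^+\phi$ has mean at most $d/(m+1)$. This score is $1$ if $\phi\notin\mathrm{range}(\Lambda_h)$. Otherwise it is $z/(1+z)$, where $z=\phi^\top\Lambda_h^+\phi$.

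An uncovered $\phi$ therefore has score above $1/(H+1)$, which has probability at most $d(H+1)/(m+1)$. Sum over $h$ and use $m+1>n/H$. ∎

*Proof of Theorem 1.* Let $\psi(z)=\log(1+z+z^2/2)$. Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $\psi(z)\ge-\psi(-z)\ge z-z^2/2$. The update telescopes:

$$\log\mathbb E_{P_1}e^{\sum_k\psi(\eta X_k)}=\sum_k\log\mathbb E_{P_k}e^{\psi(\eta X_k)}\le\sum_k\mathbb E_{P_k}\big[\eta X_k+\tfrac12\eta^2X_k^2\big].$$

By (2), the left side is at least $\sum_k\mathbb E_Q[\eta X_k-\frac12\eta^2X_k^2]-\mathrm{KL}(Q\|P_1)$. Take expectations, apply Lemma 5, and multiply by $n/(\eta K)$. For the last claim, take $Q$ to be a point mass and $\eta=\sqrt{\log|\Pi|/(23K)}$. ∎

### A.2 The Hard Families

Fix integers $\lambda\ge2$ and $t,w\ge1$, and put $A=\lambda^t$. Fix an even integer $\ell$ and an integer $q$ with

$$\ell\ge12\log_2A,\qquad q\ge2\lambda\ell.\tag{3}$$

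In particular, $6t\le\ell/2$. Set $n_0=\lceil4n\lambda/q\rceil$ and $\Delta=1/(3w\ell^2\lambda\sqrt{n_0})$. Since $n_0\le5\lambda\max\{1,n/q\}$,

$$n\Delta\ge\frac{\min\{n,\sqrt{qn}\}}{7w\ell^2\lambda^{3/2}}.\tag{4}$$

A *symbol* is an element of $[\ell]\times[q]$. A *word* $x\in[q]^\ell$ has the symbol set $E_x=\{(i,x_i):i\le\ell\}$. The next lemma is the usual random construction of a list-recoverable code.

**Lemma 6 (Code).** *There is a set of $A$ words such that:*

*(i) for any set $U$ of at most $q/\lambda$ symbols, at most $q\ell$ of the words have $|E_x\cap U|\ge2t$;*

*(ii) any two of the words share at most $\ell/2$ symbols.*

*Proof.* Draw the words independently and uniformly. For fixed $U$, a word has $2t$ symbols in $U$ with probability at most $(|U|/q)^{2t}\le A^{-2}$. So $q\ell+1$ words do so with probability at most $(A\cdot A^{-2})^{q\ell+1}$. A union bound over at most $2^{q\ell}$ sets shows that (i) fails with probability at most $1/A\le1/2$. As $q\ge16$, (ii) fails with probability at most $A^22^\ell q^{-\ell/2}\le A^{-10}$. ∎

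From now on, "word" means a word of this code. The actions are the words and one *safe* action. A task assigns to each symbol $e$ a *block* of signs $y(e)=(y_1(e),\dots,y_w(e))\in\{\pm1\}^w$. Put $g_b(x)=\sum_{e\in E_x}y_b(e)$ for $b\in[w]$.

**Linear family** ($w=1$). Action $x$ leads to a uniform state $e\in E_x$, whose reward is Bernoulli with mean $\frac12+\Delta y_1(e)$. Thus $J(x)=\frac12+\Delta g_1(x)/\ell$. Call $x$ *top* if $g_1(x)=\ell$. Set

$$v=\tfrac12+\Delta,\qquad\delta=2\Delta/\ell,\qquad\tau=2^{-\ell/2}.$$

**Quadratic family.** Action $x$ leads to a state $(b,\{e,e'\})$, with $b$ uniform in $[w]$ and $\{e,e'\}$ a uniform pair from $E_x$. The reward is Bernoulli with mean $\frac12-\Delta y_b(e)y_b(e')$. Thus

$$J(x)=\frac12+\frac{\Delta}{\ell-1}-\frac{\Delta}{w\ell(\ell-1)}\sum_bg_b(x)^2.$$

Call $x$ *top* if $g_b(x)=0$ for all $b$. Set

$$v=\tfrac12+\tfrac{\Delta}{\ell-1},\qquad\delta=4\Delta/(w\ell^2),\qquad\tau=(2/\ell)^{w/2}.$$

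In both families, top words have value $v$ and other words have value at most $v-\delta$, because each $g_b(x)$ is even. If at least $\ell/2$ blocks of a word are independent and uniform given the rest, the word is top with probability at most $\tau$ (Fact B.1).

The safe action leads to a state of its own with reward $v-\delta$, and is never called top. The regret of playing $a$ against the pair $\{\text{safe},x\}$ is therefore at least

$$\delta\big(\mathbf 1\{x\text{ is top}\}-\mathbf 1\{a\text{ is top}\}\big).\tag{5}$$

A law on $\{\pm1\}^\ell$ is *$r$-wise uniform* if any $r$ coordinates are independent and uniform.

**Lemma 7 (Planted Laws).** *(i) If $\ell\ge r$ is a power of two, some $r$-wise uniform law gives the all-plus vector mass at least $\ell^{-r}$.*

*(ii) If $\ell\ge64r^4$ is even, some $r$-wise uniform law gives the vectors with sum zero mass at least $c_0/r^2$, for an absolute constant $c_0\in(0,1)$.*

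*Proof.* (i) Evaluate a uniform polynomial of degree below $r$ at all points of $\mathbb F_\ell$. Map the values to signs by a balanced map that sends $0$ to $+1$. Any $r$ values are independent and uniform, and the zero polynomial has probability $\ell^{-r}$.

(ii) By Fact B.2, it suffices to bound from below the uniform mean of any polynomial of degree at most $r$ that dominates the indicator of sum zero. After averaging over permutations, the polynomial is $F(\text{sum})$. Here $\deg F\le r$, $F(0)\ge1$, and $F\ge0$ at the even integers of $[-\ell,\ell]$.

Let $\rho\ge1$ be the maximum of $|F|$ on $I=[-\sqrt\ell,\sqrt\ell]$. Fact B.3 gives $|F'|\le r^2\rho/\sqrt\ell$ on $I$. So $|F|\ge1/2$ on a subinterval of $I$ of length $\sqrt\ell/(2r^2)$. This subinterval contains at least $\sqrt\ell/(8r^2)$ even integers. At each of them $F\ge1/2$, and each has probability at least $c_1/\sqrt\ell$ by Fact B.1. The mean is thus at least $c_1/(16r^2)$. ∎

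Fix a $6t$-wise uniform law $\nu$. Under $\mathbb P_0$, all signs of all tasks are independent and uniform. Under $\mathbb P_x$, tasks are i.i.d. In each of them the $w$ vectors $(y_b(e))_{e\in E_x}$ are independent draws from $\nu$, and all other signs are independent and uniform.

### A.3 The Planted Word Stays Hidden

**Proposition 8.** *In either family, fix a learner, a task index $k$ and an episode index $j$. Let $T$ be the event that the action played in episode $j$ of task $k$ is top in that task. Then*

$$\frac1A\sum_x\mathbb P_x(T)\le\varepsilon:=q\ell\,(\tau+3K/A).$$

*Proof.* **Step 1: few words are examined closely.** After the interaction, append an *audit* to the transcript. It shows the task-$k$ blocks of the word played in episode $j$ of task $k$, if a word was played. The event $T$ is a function of the extended transcript.

A symbol becomes *heavy* in a task once it has occurred in the states of more than $n_0$ of that task's episodes. Audited symbols also become heavy in task $k$. We update heaviness before the corresponding reward or audit is shown. A word is *loaded* in a task once at least $2t$ of its symbols are heavy there. In particular, the audited word is loaded in task $k$.

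A task has at most $2n/n_0+\ell\le q/\lambda$ heavy symbols. By Lemma 6(i),

$$\text{at most }q\ell\text{ words are ever loaded in each task.}\tag{6}$$

**Step 2: a simulator that reads few blocks.** Fix a word $x$. We generate the extended transcript with a simulator that knows all signs outside $E_x$ and reads blocks in $E_x$ only on demand.

In each task, introduce a *channel* for each sign $y_b(e)$ with $e\in E_x$, and for each product $y_b(e)y_b(e')$ with distinct $e,e'\in E_x$. There are at most $w\ell^2$ channels. A channel with value $\zeta$ has a tape of i.i.d. signs with mean $2\Delta\zeta$.

A state that involves a symbol of $E_x$ has mean reward $\frac12+\Delta\sigma\zeta$. Here $\zeta$ is the channel of its symbols in $E_x$, and the sign $\sigma$ is known to the simulator. On a visit, the simulator takes the next entry $\xi$ of that tape and pays $(1+\sigma\xi)/2$. This is the correct reward law. Transitions and all other rewards need no blocks from $E_x$.

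Let $\mu_\zeta$ be the law of the first $n_0$ entries of a tape. As $\Delta\le1/4$, the KL divergence between single entries for $\zeta=+1$ and $\zeta=-1$ is

$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.$$

Pinsker's inequality gives $\mathrm{TV}(\mu_+,\mu_-)\le3\Delta\sqrt{n_0}=\beta$, where $\beta=1/(w\ell^2\lambda)$. So $\mu_\zeta=(1-\beta)\mu_0+\beta\mu'_\zeta$ for some laws $\mu'_\zeta$, where $\mu_0$ is the normalized minimum of $\mu_+$ and $\mu_-$.

At the outset, toss a coin with heads probability $\beta$ for each channel. On tails, draw the first $n_0$ entries from $\mu_0$, which requires no reading. On heads, read the channel's one or two blocks and draw from $\mu'_\zeta$. If an entry beyond the first $n_0$ is needed, read the channel's blocks. Its symbols are heavy by then. The audit also reads only heavy symbols.

Raise an *alarm* in a task at the outset if at least $2t$ of its coins are heads. This has probability at most $(w\ell^2\beta)^{2t}=A^{-2}$. Otherwise raise it at the moment $x$ becomes loaded in that task. In both cases the alarm precedes any further reading. Until the alarm, the number of blocks read in that task is at most

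$$2(2t-1)+(2t-1)<6t.$$

**Step 3: comparing $\mathbb P_x$ with $\mathbb P_0$.** Stop the simulator at the first alarm in any task. Fix all randomness other than the blocks in $E_x$. The stopped simulator is then a decision tree that reads fewer than $6t$ blocks of each task. Since $\nu$ is $6t$-wise uniform and tasks are independent, each leaf has the same probability under $\mathbb P_x$ and $\mathbb P_0$. Therefore

$$\mathbb P_x(T)\le\mathbb P_0(T)+KA^{-2}+\sum_{k'=1}^K\mathbb P_0(x\text{ is loaded in task }k').$$

Being loaded is a property of the extended transcript, whose law under $\mathbb P_0$ does not depend on $x$. Averaging over $x$ and using (6),

$$\frac1A\sum_x\mathbb P_x(T)\le\mathbb P_0(T)+\frac K{A^2}+\frac{Kq\ell}A.\tag{7}$$

**Step 4: bounding $\mathbb P_0(T)$.** Run the simulator for $x$ under $\mathbb P_0$, and stop only at the alarm of task $k$. Suppose the alarm is raised because $x$ becomes loaded. At least $\ell-6t\ge\ell/2$ blocks of $E_x$ in task $k$ are then unread, and they are independent and uniform given the run. Hence, in task $k$,

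$$\mathbb P_0(x\text{ is loaded and top})\le\tau\,\mathbb P_0(x\text{ is loaded})+A^{-2}.$$

On $T$, some word is both loaded and top in task $k$. Summing over $x$ and using (6) gives $\mathbb P_0(T)\le q\ell\tau+1/A$. With (7), this proves the proposition. ∎

### A.4 Proof of Theorem 2

For $C$ large, the assumption $d\ge\Gamma$ forces $L$ to exceed any given constant. Use the linear family with

$$t=\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad\lambda=2^{\lceil3L/t\rceil},\qquad q=\lfloor(d-1)/\ell\rfloor,$$

where $\ell$ is the power of two in $[48L,96L)$. Then $2^{3L}\le A\le2^{4L}$. Each of $\lambda$, $\ell$ and $\ell^{6t}$ is $\exp(O(\sqrt{L\log L}))$. So (3) holds for $C$ large, and $q\ge d/(4\ell)$. There are $q\ell+1\le d$ second-step states.

Take $\nu$ from Lemma 7(i) with $r=6t$. Under $\mathbb P_x$, the word $x$ is top in each task with probability at least $p=\ell^{-6t}$. Also $\varepsilon\le d\,2^{-24L}+3Kd/A\le4\cdot2^{-2L}$.

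Let $\mathcal D_x$ be the task law under $\mathbb P_x$, conditioned on no word other than $x$ being top. In each such task, either $x$ is top and hence optimal, or the safe action is optimal. So $\mathcal D_x$ is 2-solvable.

By Lemma 6(ii), every other word has at least $\ell/2$ symbols outside $E_x$. The excluded event thus has probability at most $A2^{-\ell/2}\le A^{-5}$ per task. Conditioning changes the law of the $K$ tasks by at most $KA^{-5}$ in total variation.

Apply (5) and Proposition 8 to every episode. Averaged over $x$, the regret under $\mathcal D_x$ is at least

$$n\delta\,(p-\varepsilon-2KA^{-5})\ge n\delta\,(p-5\cdot2^{-2L})\ge n\delta p/2.$$

Some $x$ attains at least this average. By (4),

$$\frac{n\delta p}2=\frac{n\Delta p}{\ell}\ge\frac{\min\{n,\sqrt{qn}\}}{7\ell^{6t+3}\lambda^{3/2}}\ge\frac{\min\{n,\sqrt{dn}\}}{\Gamma}.\qquad∎$$

### A.5 Proof of Theorem 3

Use the quadratic family with

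$$\lambda=2,\quad t=\lceil4\log_2K\rceil,\quad\ell=2\lceil d^{\gamma/10}\rceil,\quad w=\lceil40/\gamma\rceil,$$

$$p=\Big(\frac{c_0}{36t^2}\Big)^w,\quad M=\Big\lceil\frac{\log(4K)}p\Big\rceil,\quad q=\Big\lfloor\frac1\ell\sqrt{\frac{d-1}{Mw}}\Big\rfloor.$$

Then $M\le(\log K)^C$ for $C$ large. Choose $c$ so small that, for large $d$, we have $M\le d^{\gamma/10}$ and $\ell\ge64(6t)^4$. With constants depending on $\gamma$, we have $q=\Omega(d^{1/2-3\gamma/20})$, so (3) holds. By (4),

$$n\delta=\Omega\big(\ell^{-4}\min\{n,\sqrt{qn}\}\big)=\Omega\big(d^{-\gamma/2}\min\{n,d^{1/4}\sqrt n\}\big).\tag{8}$$

Take $\nu$ from Lemma 7(ii) with $r=6t$. The planted word is top with probability at least $p\ge1/M\ge d^{-\gamma/10}$. Since $q\ell\le\sqrt d$, $\tau\le d^{-2}$ and $A\ge K^4$, we have $\varepsilon\le4d^{-3/2}$.

(a) By (5) and Proposition 8, some $\mathbb P_x$ gives $\mathrm{Reg}_2\ge n\delta(p-\varepsilon)\ge n\delta p/2$. By (8), this is at least $R$ for large $d$.

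(b) Take $M$ disjoint copies of the words and states, with a common safe action. There are at most $Mw(q\ell)^2+1\le d$ second-step states and $MA+1\le K^6$ actions. Plant a word $x_z$ in each copy $z$, with signs independent across copies.

Fix $z$ and the planted words of the other copies. Any learner yields a learner for copy $z$ alone: it simulates the other copies, and plays the safe action whenever one of them is used. Apply Proposition 8 to each copy. Averaged over $(x_1,\dots,x_M)$, the action of any given episode is top with probability at most $M\varepsilon\le1/4$.

In each task, no planted word is top with probability at most $(1-p)^M\le1/(4K)$. Condition the task law on the complement. The new law is $M$-solvable and has $J^*=v$ in every task. The law of the $K$ tasks changes by at most $1/4$ in total variation. So, averaged over the planted words, each episode loses at least $\delta$ with probability at least $1/2$. Some choice of words gives $\mathrm{Reg}_M\ge n\delta/2\ge R$. ∎

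### A.6 Proof of Proposition 4

By (1), $J_k(\pi)$ is linear in the known vector $\Phi_k(\pi)=(\mathbb E_\pi\phi_h(s_h,a_h))_{h\le H}\in\mathbb R^{dH}$. Choose $d'\le dH$ policies whose vectors form a basis of maximum volume for the span. By Cramer's rule, each $\Phi_k(\pi)$ has coefficients $a_i(\pi)\in[-1,1]$ in this basis (Awerbuch and Kleinberg, 2008). Play a uniformly chosen basis policy $I$ and observe its return $G$. Then $d'a_I(\pi)G$ is unbiased for $J_k(\pi)$ and has absolute value at most $dH$.

Use $M$ episodes to obtain independent copies $\hat J_1,\dots,\hat J_M$ of this estimate. Following the vanishing-product idea of Vidal et al. (2005), give each tuple in $\Pi^M$ the loss

$$\prod_{z=1}^M\big(J_k^*-\hat J_z(\pi_z)\big).$$

Its absolute value is at most $B=(1+dH)^M$. Its mean is the product of the tuple's optimality gaps. This mean is at least the $M$-th power of the smallest gap, and it is zero in every task for a tuple that solves all tasks.

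In each task, draw a tuple from exponential weights on the earlier losses. By Fact B.4, the expected product of its gaps, averaged over tasks, is at most $B\sqrt{2M\log|\Pi|/K}$. By Jensen's inequality, the average expected smallest gap is at most

$$(1+dH)\big(2M\log|\Pi|/K\big)^{1/(2M)}.$$

Run MOSS on the drawn tuple for the other $n-M$ episodes. This and the $M$ exploratory episodes add $O(\sqrt{Mn})$ to the regret. ∎

## B Auxiliary Theorems and Lemmas

**Fact B.1 (Binomial Estimates).** A sum of $m$ independent uniform signs takes any given value with probability at most $m^{-1/2}$. For even $m$, it takes each even value in $[-\sqrt m,\sqrt m]$ with probability at least $c_1m^{-1/2}$, for an absolute constant $c_1>0$. Both follow from Stirling's formula.

**Fact B.2 (Linear Programming Duality; Benjamini et al., 2012, Proposition 4).** The largest probability of an event in $\{\pm1\}^\ell$ under an $r$-wise uniform law equals the smallest uniform mean of a polynomial of degree at most $r$ that dominates the event's indicator on $\{\pm1\}^\ell$.

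**Fact B.3 (Markov Brothers' Inequality).** A real polynomial $F$ of degree at most $r$ satisfies $\max_{[-a,a]}|F'|\le(r^2/a)\max_{[-a,a]}|F|$.

**Fact B.4 (Standard Regret Bounds).**

- Exponential weights over $N$ experts with losses in $[-B,B]$ has regret at most $B\sqrt{2K\log N}$ in $K$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
- MOSS has expected regret $O(\sqrt{Mn})$ in $n$ rounds of an $M$-armed bandit with rewards in $[0,1]$ (Audibert and Bubeck, 2009).
- Phased elimination has expected regret $O(\sqrt{dn\log(An)})$ in a $d$-dimensional stochastic linear bandit with $A$ arms and rewards in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 22.1).
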